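# Sharp solvability conditions for the Fenchel gap approximation of control problems governed by linear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbu, Neittaanmäki and Niemistö approximate control problems for $Ay+\partial\varphi(y)\ni Bu+f$ by penalizing the Fenchel gap, with a multiplier in the pivot space $H$. Let $A:W\to W'$ be linear and coercive, where $W$ is an infinite dimensional Hilbert space compactly embedded in $H$. We prove that their existence and compactness theorem holds for all $\varphi$ satisfying Brezis' resolvent condition, all admissible costs continuous in the state, and all loads in a subspace $X\subset H$, if and only if $X\subset W$ and $(A-A^*)W\subset H$. The original statement, with $X=H$, therefore fails for every such operator. For symmetric $A$ and loads in $H$, the states of the relaxed penalized problem belong to $D(A^{3/4})$. This exponent is optimal provided the ratio of consecutive eigenvalues does not tend to infinity.

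**Key words.** Optimal control, variational inequalities, gap function, regularity, nonexistence.

## 1. Introduction

This paper concerns the problem

$$\min_{u\in U}\{g(y)+h(u);\ Ay+\partial\varphi(y)\ni Bu+f\}\tag{1.1}$$

under the following hypotheses.

(i) $W\subset H\subset W'$ are infinite dimensional real Hilbert spaces with dense compact injections, and $A\in L(W,W')$ is coercive.

(ii) $\varphi:H\to\,]-\infty,+\infty]$ is proper, convex and lower semicontinuous, and for some $c\ge0$

$$\varphi(J_\lambda y)\le\varphi(y)+c\lambda\quad\forall y\in H,\ \lambda>0,\qquad J_\lambda=(I+\lambda A)^{-1}.\tag{1.2}$$

(iii) $g:H\to\mathbf R$ is convex, continuous and bounded below. The function $h$ is proper, convex and lower semicontinuous on a Hilbert space $U$, and $h(u)\ge\gamma|u|_U-C$ with $\gamma>0$.

(iv) $B\in L(U,H)$ and $f\in H$.

We write $|\cdot|$ for the norm of $H$, and $(\cdot,\cdot)$ for its scalar product and for the pairing of $W'$ with $W$, in either order. We set

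$$\Lambda=\tfrac12(A+A^*),\quad N=\tfrac12(A-A^*),\quad A_\lambda=AJ_\lambda,\quad D(A)=\{y\in W;\ Ay\in H\}.$$

The space $W$ is normed by $\|y\|^2=(Ay,y)$, and $\|\cdot\|_*$ is the dual norm. Let $(e_j)$ be an orthonormal basis of $H$ with $\Lambda e_j=\mu_je_j$ and $0<\mu_1\le\mu_2\le\cdots$.

Developing an idea of Barbu and Tiba [3], Barbu, Neittaanmäki and Niemistö [2] replace (1.1) by

$$\min\Big\{g(y)+h(u)+\frac1\varepsilon\big(\varphi(y)+\varphi^*(v)-(v,y)\big);\ Ay+v=Bu+f,\ u\in U,\ v\in H\Big\}.\tag{1.3}$$

Their Theorem 1, whose hypotheses follow from (i)–(iv), asserts that (1.3) is solvable and that its solutions converge along subsequences, the multipliers $v$ weakly in $H$. The proof tests Fenchel's inequality with $J_\lambda y$. This gives only $-(v,A_\lambda y)\le c+G/\lambda$, where $G$ is the penalized gap, and the last term is unbounded as $\lambda\to0$ unless $G=0$.

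We show that, for the class (i)–(iv), the missing conditions are exactly

$$(A-A^*)W\subset H,\tag{1.4}$$

$$f\in W,\qquad B(U)\subset W.\tag{1.5}$$

They are sufficient (Section 2), and they are necessary if the result is to hold for all $\varphi$ and all loads in a linear space (Section 3). For an individual $\varphi$ less may suffice. Neither condition is needed for the $D(A)$ regularity of the variational inequality itself [5], [6], so the loss of regularity is caused by the penalty. Section 4 measures this loss for symmetric $A$, and Section 5 gives two explicit obstacle problems for which (1.3) has no solution. Nonlinear operators $A$ are not considered.

## 2. Existence and convergence for regular data

**Theorem 1.** *Assume (i)–(iv), (1.4) and (1.5). Then (1.3) has a solution $(y_\varepsilon,v_\varepsilon,u_\varepsilon)$ for each $\varepsilon>0$, and the solutions with $\varepsilon\le1$ form a bounded subset of $D(A)\times H\times U$. Every sequence of solutions with $\varepsilon\to0$ has a subsequence along which*

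$$y_\varepsilon\to y^*\ \text{in }W,\qquad v_\varepsilon\rightharpoonup v^*\ \text{in }H,\qquad u_\varepsilon\rightharpoonup u^*\ \text{in }U,$$

*where $(y^*,u^*)$ solves (1.1) and $v^*\in\partial\varphi(y^*)$. Also $g(y_\varepsilon)+h(u_\varepsilon)\to\inf(1.1)$.*

We use two classical facts.

(A) If $\mathcal A\in L(V,V')$ is coercive on a Hilbert space $V$ and $j$ is proper, convex and lower semicontinuous on $V$, then $\mathcal Ax+\partial j(x)\ni F$ has a unique solution, which is Lipschitz in $F\in V'$ [7, Ch. I].

(B) The operator $-A$, with domain $W$, generates a bounded analytic semigroup $S_t$ on $W'$. It restricts to bounded strongly continuous semigroups on $H$ and $W$ [10, §3.6]. Hence $J_\lambda=\int_0^\infty e^{-\tau}S_{\lambda\tau}\,d\tau$ is uniformly bounded and tends strongly to $I$ on each of the three spaces. The same holds for $A^*$ and $\Lambda$.

For $v\in W'$ put $\varphi^*(v)=\sup_{w\in W}\{(v,w)-\varphi(w)\}$. By (1.2) this agrees on $H$ with the usual conjugate, and $\varphi^*(J_\lambda^*v)\le\varphi^*(v)+c\lambda$. From now on $\partial\varphi(y)\subset W'$ denotes the subdifferential of $\varphi|_W$. Its elements lying in $H$ are the usual subgradients. We have

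$$(\eta,A_\lambda y)\ge-c\quad\text{if }\eta\in\partial\varphi(y),\qquad (a,J_\lambda a)\ge|J_\lambda a|^2\quad\text{if }a\in W'.\tag{2.1}$$

Let $Y(F)$ solve $Ay+\partial\varphi(y)\ni F$. If $F\in H$, then (2.1) gives $|A_\lambda y|^2\le c+|F||A_\lambda y|$, so $Y(F)\in D(A)$. This is the regularity theorem of [5], [6].

The penalty in (1.3) is the gap function (cf. [1])

$$G(y,F)=\sup_{z\in W\cap\,\mathrm{dom}\,\varphi}\{\varphi(y)-\varphi(z)+(F-Ay,z-y)\}$$

at $F=Bu+f$. It vanishes at $y=Y(F)$, and the choice $z=Y(F)$ gives

$$G(y,F)\ge\|y-Y(F)\|^2.\tag{2.2}$$

Admitting $v\in W'$ in (1.3) leads to the relaxed problem

$$\min\{g(y)+h(u)+\varepsilon^{-1}G(y,Bu+f);\ y\in W,\ u\in U\}.\tag{2.3}$$

The next two lemmas assume only (i)–(iv).

**Lemma 1.** *Problem (2.3) has a solution, and $\min(2.3)=\inf(1.3)$. Thus the solutions of (1.3) are precisely the solutions of (2.3) with $Ay\in H$.*

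**Proof:** Minimizing sequences of (2.3) are bounded in $W\times U$ by (iii) and (2.2). Since $W\subset H$ is compact, $G$ is sequentially weakly lower semicontinuous on $W\times H$. Hence a solution exists.

Now let $F\in H$, $G(y,F)<\infty$, $v=F-Ay$ and $0<\theta<1$. The element

$$F_\lambda=\theta^{-1}\big[F-(1-\theta)(AJ_\lambda y+J_\lambda^*v)\big]$$

belongs to $H$ and tends to $F$ in $W'$ as $\lambda\to0$. Put $w_\lambda=Y(F_\lambda)\in D(A)$ and $\omega_\lambda=F_\lambda-Aw_\lambda\in\partial\varphi(w_\lambda)$. Then

$$y_\lambda=(1-\theta)J_\lambda y+\theta w_\lambda\in D(A),\qquad F-Ay_\lambda=(1-\theta)J_\lambda^*v+\theta\omega_\lambda .$$

By convexity,

$$\varphi(y_\lambda)+\varphi^*(F-Ay_\lambda)\le(1-\theta)\big(\varphi(y)+\varphi^*(v)+2c\lambda\big)+\theta(\omega_\lambda,w_\lambda).$$

As $\lambda\to0$, $w_\lambda\to Y(F)$ in $W$ and $\omega_\lambda\to F-AY(F)$ in $W'$. Letting $\theta\to0$ afterwards, we obtain $y_n\in D(A)$ with $y_n\to y$ in $W$ and $\limsup G(y_n,F)\le G(y,F)$. Since $g$ is continuous, the two infima agree. ∎

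**Lemma 2.** *For $F\in H$ and $\varepsilon>0$ there are $y,z\in W$ and $\xi\in\partial g(y)$ such that*

$$F-Ay\in\partial\varphi(z),\qquad F-Ay+A^*(z-y)-\varepsilon\xi\in\partial\varphi(y).\tag{2.4}$$

*Any such triple satisfies, for all $w\in W$ and $d\in H$,*

$$\varepsilon g(w)+G(w,F+d)\ge\varepsilon g(y)+G(y,F)+\|w-y\|^2+(d,z-w).\tag{2.5}$$

*In particular $y$ is the unique minimizer of $\varepsilon g+G(\cdot,F)$. Moreover $|\xi|\le C$ and $\|z-y\|\le C\varepsilon$, with $C$ uniform for bounded $|F|$ and $\varepsilon$.*

**Proof:** System (2.4) says that $(y,z)$ is a saddle point of

$$L(y,z)=\varepsilon g(y)+\varphi(y)-\varphi(z)+(F-Ay,z-y).$$

For $0<\delta\le1$ the operator $(y,z)\mapsto(2\Lambda y-A^*z,\ Ay+\delta\Lambda z)$ is coercive on $W\times W$. By (A) there is a solution $(y_\delta,z_\delta,\xi_\delta)$ of (2.4) with the first inclusion replaced by $F-Ay-\delta\Lambda z\in\partial\varphi(z)$. It satisfies

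$$L(y_\delta,w')-\tfrac\delta2\|w'\|^2\le L(w,z_\delta)\qquad\forall w,w'\in W\cap\mathrm{dom}\,\varphi.\tag{2.6}$$

Taking $w=w'=Y(F)$ gives

$$\|y_\delta-Y(F)\|^2\le\varepsilon\big(g(Y(F))-\inf g\big)+\tfrac\delta2\|Y(F)\|^2.$$

Bounded subsets of $W$ are precompact in $H$, so $g$ and $\partial g$ are bounded on them. Hence $\|y_\delta\|$ and $|\xi_\delta|$ are bounded. Monotonicity of $\partial\varphi$, applied to the two inclusions, gives

$$\|z_\delta-y_\delta\|\le\varepsilon\|\xi_\delta\|_*+\delta\|y_\delta\|.$$

Thus $(y_\delta,z_\delta)$ has a weak limit point as $\delta\to0$, which by (2.6) and semicontinuity is a saddle point of $L$. The last two estimates hold with $\delta=0$ for any solution of (2.4), and they give the stated bounds.

Finally, the left side of (2.5) is at least $L(w,z)+(d,z-w)$. Since $y$ minimizes $L(\cdot,z)$ and $L(\cdot,z)-\|\cdot\|^2$ is convex, $L(w,z)\ge L(y,z)+\|w-y\|^2$. As $L(y,z)=\varepsilon g(y)+G(y,F)$, (2.5) follows. ∎

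**Proof of Theorem 1:** Let $(y_\varepsilon,u_\varepsilon)$ solve (2.3) and put $F_\varepsilon=Bu_\varepsilon+f$. Then

$$g(y_\varepsilon)+h(u_\varepsilon)+\varepsilon^{-1}\|y_\varepsilon-Y(F_\varepsilon)\|^2\le\inf(1.1),$$

so $u_\varepsilon$ is bounded. If $u_\varepsilon\rightharpoonup u^*$ along a sequence $\varepsilon\to0$, then $F_\varepsilon$ converges in $W'$ and $y_\varepsilon\to y^*=Y(Bu^*+f)$ in $W$. By lower semicontinuity $(y^*,u^*)$ is optimal and the costs converge. So far only (i)–(iv) have been used.

It remains to bound $Ay_\varepsilon$ in $H$. We drop the index $\varepsilon$, take $z,\xi$ from Lemma 2, and set

$$a=Ay,\quad p=z-y,\quad x=J_\lambda a=A_\lambda y,\quad q=J_\lambda p.$$

Apply (2.1) to both inclusions in (2.4) and add:

$$(F-a,\ x+Aq)+(F-a+A^*p-\varepsilon\xi,\ x)\ge-2c.$$

Since $a=x+\lambda Ax$ and $p=q+\lambda Aq$, with $Aq\in W$, the terms of highest order cancel:

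$$(Ax,p)-(a,Aq)=(Ax,q)-(x,Aq)=-2(Nq,x).$$

Therefore, still under (i)–(iv) alone,

$$2(a,x)\le2c+(2F-\varepsilon\xi-2Nq,\ x)+(F,Aq).\tag{2.7}$$

By (1.4), (1.5) and the closed graph theorem, $N\in L(W,H)$ and $B\in L(U,W)$. Hence $F$ is bounded in $W$, $|Nq|\le C\|p\|$ and $|(F,Aq)|\le C\|F\|\,\|p\|$. By (2.1) and Lemma 2, $|x|$ is bounded independently of $\lambda$, uniformly for bounded $\varepsilon$. Since $x\to a$ in $W'$, we get $a\in H$ with the same bound.

By Lemma 1, problems (1.3) and (2.3) thus have the same solutions. The multipliers $v_\varepsilon=F_\varepsilon-Ay_\varepsilon$ are bounded in $H$, and along the above sequence they converge weakly to $Bu^*+f-Ay^*\in\partial\varphi(y^*)$. ∎

**Remark 1.** Theorem 1 also holds for $U=H$, $B=I$ and $h(u)=\frac\nu2|u|^2$, $\nu>0$, provided (1.4) holds and $f\in W$. Indeed, let $\Psi(F)=\min(\varepsilon g+G(\cdot,F))$. Using (2.5) at $F$ and at $F+d$, we find on bounded subsets of $H$

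$$|\Psi(F+d)-\Psi(F)|\le C\varepsilon\|d\|_*+\tfrac14\|d\|_*^2.$$

Since $u_\varepsilon$ minimizes $\Psi(u+f)+\varepsilon h(u)$, it follows that $\nu|(u_\varepsilon,d)|\le C\|d\|_*$ for all $d\in H$. So $F_\varepsilon$ is bounded in $W$, which is all that the proof requires of (1.5).

## 3. Necessary conditions of solvability for problem (1.3)

**Theorem 2.** *Assume (i), and suppose that either*

*(a) condition (1.4) fails and $f\in W$, or*

*(b) condition (1.4) holds and $f\in H\setminus W$.*

*Then there are a function $\varphi$ satisfying (ii) and a quadratic function $g$ as in (iii) such that problem (1.3), with $B=0$ and any admissible $h$, has no solution for any $\varepsilon>0$.*

**Corollary.** *Assume (i) and let $X$ be a linear subspace of $H$. The following statements are equivalent.*

1. *The conclusions of Theorem 1 hold for all data satisfying (ii)–(iv) with $f\in X$ and $B(U)\subset X$.*
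2. *For all such data, (1.3) has a solution for at least one $\varepsilon>0$.*
3. *$(A-A^*)W\subset H$ and $X\subset W$.*

Indeed, 3 implies 1 by Theorem 1, and 1 implies 2. If 2 holds, then (a) with $f=0$ forces (1.4), and (b) then forces $X\subset W$.

For the proof of Theorem 2 we set

$$M_t=\frac1t\int_0^tS_\tau\,d\tau,\qquad D_t=AM_t=M_tA=\frac{I-S_t}t,\qquad M_0=I,\quad D_0=A.$$

The operators $D_t$ are uniformly bounded from $W$ to $W'$. The first lemma is a converse to (2.1): it builds $\varphi$ from a pair $(y,z)$ satisfying inequalities of that type.

**Lemma 3.** *Let $F\in H$ and $y,z\in W$, with $y\ne0$ and $(Ay,z)=0$. Suppose that the four functions*

$$(F,D_ty),\quad(F,D_tz),\quad(F-Ay,D_tz),\quad(F-Ay+A^*(z-y),D_ty)\tag{3.1}$$

*are bounded below for $0<t\le1$. Then there are $\varphi$ as in (ii) and a quadratic $g$ as in (iii) such that, for every $\varepsilon>0$, the minimizer of $\varepsilon g+G(\cdot,F)$ is a positive multiple of $y$.*

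**Proof:** Put $\zeta=-Ay+A^*(z-y)$ and $m=2\|y\|^2=-(\zeta,y)$. Either $z=0$, or $y$ and $z$ are linearly independent. We can therefore choose $e\in W$ with $(e,y)=m$ and, if $z\neq0$, with $(e+\zeta,z)<0$. Let

$$\omega_0=F,\qquad\omega_1=F-Ay,\qquad\omega_2=F+\zeta+e.$$

We claim that for some $c\ge0$

$$(\omega_i,S_tw)\le(F,w)+ct\qquad\text{for }t\ge0,\ i=0,1,2,\ w\in\{y,z\}.\tag{3.2}$$

The left side is bounded, so only small $t$ matter. For the choices $(i,w)=(0,y),(0,z),(1,z),(2,y)$ we have $(\omega_i,S_tw)=(F,w)-t(\omega_i,D_tw)$. In these cases (3.2) follows from (3.1) and the boundedness of $(e,D_ty)$. For $(1,y)$, and for $(2,z)$ with $z\ne0$, the inequality is strict at $t=0$ and persists by continuity. The case $w=0$ is trivial.

Define on $H$

$$\varphi(w)=\sup\{(\omega_i,S_tw)-ct;\ t>0,\ i=0,1,2\},\qquad g(w)=\tfrac12\big((e,w)-m\big)^2.$$

Since $S_t\in L(H,W)$ for $t>0$, the function $\varphi$ is convex and lower semicontinuous, and $\varphi(0)=0$. It satisfies (1.2) because

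$$(\omega_i,S_tJ_\lambda w)-ct=\int_0^\infty e^{-\tau}\big[(\omega_i,S_{t+\lambda\tau}w)-ct\big]d\tau\le\varphi(w)+c\lambda.$$

Letting $t\to0$ shows that $\varphi\ge(\omega_i,\cdot)$ on $W$. For $0\le s\le1$, (3.2) gives $\varphi(sy)\le s(F,y)$ and $\varphi(sz)\le s(F,z)$. Hence

$$\omega_0,\omega_1\in\partial\varphi(sz),\qquad\omega_0,\omega_2\in\partial\varphi(sy).$$

Take $s=\varepsilon m/(1+\varepsilon m)$, so that $-\varepsilon g'(sy)=se$. For the pair $(sy,sz)$, the left sides in (2.4) are $(1-s)\omega_0+s\omega_1$ and $(1-s)\omega_0+s\omega_2$. Thus (2.4) holds, and $sy$ is the minimizer by Lemma 2. ∎

The next lemma produces such a pair with $Ay\notin H$ by a gliding hump argument. Let $E_n=\mathrm{span}\{e_1,\dots,e_n\}$ and $E=\bigcup_nE_n$.

**Lemma 4.** *Assume $NE\subset H$ and let $F\in H$. Suppose that $a_n,p_n\in E$ satisfy $|a_n|=1$, $a_n\perp E_n$ and $\|p_n\|\to0$. Suppose also that for large $n$ the functions*

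$$\rho_n(t)=(F,D_tp_n),\qquad\pi_n(t)=(F-a_n,D_tp_n),\qquad\chi_n(t)=(D_ta_n,p_n)$$

*are uniformly bounded on $[0,1]$, with $\rho_n(0)\ge0$, $\pi_n(0)\ge1$ and $\chi_n(0)\ge1$. Then there are $y,z$ satisfying the hypotheses of Lemma 3 with $Ay\notin H$.*

**Proof:** In the variables $a=Ay$ and $p=z-y$, the functions (3.1) are

$$(F,M_ta),\quad(F,M_ta+D_tp),\quad(F-a,M_ta+D_tp),\quad(F-a,M_ta)+(D_ta,p).$$

Add $\pm(a,D_te_1)$ and $\pm(D_ta,e_1)$ to this list, and let $Q(t;a,p)$ be any of the eight functions. For fixed $t>0$ it is continuous on $W'\times W$. For $a,p\in E$ it is continuous in $t\in[0,1]$, since $AE\subset H$.

We have $a_n\rightharpoonup0$ in $H$ and $\|a_n\|_*\to0$. For $w\in E$, the curves $M_tAw$ and $M_t^*A^*w$, $0\le t\le1$, are compact in $H$. Therefore

$$(a_n,D_tw)\to0,\qquad(D_ta_n,w)\to0\qquad\text{uniformly on }[0,1].\tag{3.3}$$

We need two properties of $Q$.

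($\alpha$) For large $n$, $Q(\cdot;a_n,p_n)\ge-C_0$ on $[0,1]$ with a fixed $C_0\ge0$, and $\liminf Q(0;a_n,p_n)\ge0$. Both follow from the hypotheses and (3.3). Also $Q(\cdot;a_n,p_n)\to0$ uniformly on $[\tau,1]$ for each $\tau>0$. Indeed, for such $t$ the operators $M_t:W'\to W$, $D_t:W\to W$ and $D_t:W'\to W'$ have norms at most $C/\tau$.

($\beta$) For fixed $a,p\in E$,

$$Q(t;a+a_n,p+p_n)-Q(t;a,p)-Q(t;a_n,p_n)\to0\quad\text{uniformly on }[0,1].$$

Indeed, the mixed terms containing $a_n$ and $p$ are covered by (3.3), and the others are bounded by $C\|a\|(\|a_n\|_*+\|p_n\|)$.

Start from $(a^0,p^0)=(e_1,0)$. We define $(a^k,p^k)=(a^{k-1}+a_{n_k},\,p^{k-1}+p_{n_k})$ and $Q_k=Q(\cdot;a^k,p^k)$ recursively. Choose $\tau_k\in\,]0,1[$ so that all eight functions satisfy $Q_{k-1}\ge Q_{k-1}(0)-1$ on $[0,\tau_k]$. By ($\alpha$) and ($\beta$), we can then take $n_k$ so large that $a^{k-1}\in E_{n_k}$, $\|a_{n_k}\|_*+\|p_{n_k}\|\le2^{-k}$ and

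$$Q_k\ge Q_{k-1}-2^{-k}\ \text{ on }\{0\}\cup[\tau_k,1],\qquad Q_k\ge Q_{k-1}-C_0-1\ \text{ on }[0,\tau_k].$$

Then $Q_k(0)\ge Q_0(0)-1$ for all $k$, so $Q_k\ge Q_0(0)-C_0-3$ on $[0,\tau_k]$. By induction,

$$\min Q_k\ge\min Q_0-C_0-3-\textstyle\sum_{j=1}^k2^{-j}.$$

The pairs $(a^k,p^k)$ converge in $W'\times W$ to some $(a,p)$, for which all eight functions are bounded below on $]0,1]$. The unit vectors $a_{n_k}$ involve disjoint sets of basis vectors, so $a\notin H$. Also $(a,e_1)=1$.

Put $y=A^{-1}a$ and $z=y+p+\theta e_1$, with $\theta=-(a,y+p)$. Then $(Ay,z)=0$. The term $\theta e_1$ changes (3.1) by multiples of $(F,D_te_1)$, $(a,D_te_1)$ and $(D_ta,e_1)$, all of which are bounded. ∎

**Proof of Theorem 2:** By Lemmas 1 and 3 it suffices to find $y,z$ as in Lemma 3, for $F=f$, with $Ay\notin H$. In case (a) we may take $F=0$, because an element $F\in W$ contributes bounded terms to (3.1).

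Let $T_t=e^{-t\Lambda}$ and $D_t^0=(I-T_t)/t$. Then $D_t^0e_j=\mu_j\ell(t\mu_j)e_j$, where $\ell(x)=(1-e^{-x})/x$ is positive and decreasing, with $\ell(0)=1$. Differentiating $(S_\tau w,T_{t-\tau}b)$ in $\tau$ gives

$$(D_tw,b)-(D_t^0w,b)=\frac1t\int_0^t(NS_\tau w,T_{t-\tau}b)\,d\tau\qquad(w\in W,\ b\in E).\tag{3.4}$$

The same identity holds with $D_t^*,S_\tau^*,-N$ in place of $D_t,S_\tau,N$.

*Case (a), with $Ne_j\notin H$ for some $j$.* Take $y=e_j$ and $z=0$. The first three functions in (3.1) vanish. The fourth is $-2\mu_j(e_j,D_te_j)$, which is bounded, and $Ay=\mu_je_j+Ne_j\notin H$.

*Case (a), with $NE\subset H$.* For $\delta>0$ put $|a|_\delta^2=|a|^2+\delta\|a\|^2$ and

$$r(\delta)=\sup\{(Na,p);\ a,p\in W,\ |a|_\delta\le1,\ \|p\|\le1\}<\infty.$$

Since (1.4) fails, $r(\delta)\to\infty$ as $\delta\to0$. Given $n$, fix $\delta$ so that $r=r(\delta)$ exceeds both $n$ and $4\mu_n^{1/2}\|N\|_{L(W,W')}$. Choose $a,p\in E$ in the two unit balls with $(Na,p)\ge3r/4$. Deleting coordinates increases neither norm. After deleting the first $n$ coordinates of $a$, we still have $(Na,p)\ge r/2$.

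We now use the standard decoupling device [11, §6.1]. Let $P$ be the coordinate projection that keeps each index independently with probability $1/2$. Since $(Ne_j,e_j)=0$, the mean of $(NPa,(I-P)p)$ is $\frac14(Na,p)$. We may therefore assume that $a$ and $p$ involve disjoint sets of basis vectors, with $(Na,p)\ge r/8$.

Then $(\Lambda a,p)=(D_t^0a,p)=0$. By (B), $|S_\tau a|_\delta+|S_\tau^*a|_\delta\le C$ with $C$ independent of $\delta$. So (3.4) gives

$$|(D_ta,p)|+|(a,D_tp)|\le Cr.$$

Set $a_n=a/|a|$ and $p_n=|a|\,p/(Na,p)$. Then $\|p_n\|\le8/n$, $\rho_n=0$, $\pi_n(0)=\chi_n(0)=1$ and $|\pi_n|+|\chi_n|\le8C$. Lemma 4 applies.

*Case (b).* Let $F_n$ be the projection of $F$ on $E_n$. Since $F\notin W$, $\|F_n\|\to\infty$. For large $n$ put

$$a_n=e_{n+1},\qquad p_n=\frac{4F_n}{\|F_n\|^2}+\frac{2e_{n+1}}{\mu_{n+1}},$$

so that $\|p_n\|\to0$. As $N\in L(W,H)$, the difference in (3.4) and its adjoint analogue are bounded by $C\|w\||b|$, and this bound extends to $b\in H$. Taking $w=p_n$, we find uniformly on $[0,1]$

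$$\rho_n(t)=\frac4{\|F_n\|^2}\sum_{j\le n}\mu_j\ell(t\mu_j)(F,e_j)^2+o(1),\qquad\chi_n(t)=2\ell(t\mu_{n+1})+o(1),$$

and $\pi_n=\rho_n-\chi_n+o(1)$. These functions are uniformly bounded, with $\rho_n(0)\to4$, $\chi_n(0)\to2$ and $\pi_n(0)\to2$. Lemma 4 applies again. ∎

## 4. Optimal regularity for the relaxed problem

**Theorem 3.** *Assume (i), $A=A^*$ and $0\le\sigma<1/2$, and put $\kappa=\frac34+\frac\sigma2$.*

*(a) If (ii)–(iv) hold with $f\in D(A^\sigma)$ and $B(U)\subset D(A^\sigma)$, then the optimal states $y_\varepsilon$ of (2.3) belong to $D(A^\kappa)$, and they are bounded there for $\varepsilon\le1$.*

*(b) If $\liminf\mu_{j+1}/\mu_j<\infty$, there are data as in (a) such that $y_\varepsilon\notin D(A^{\kappa'})$ for all $\varepsilon>0$ and all $\kappa'>\kappa$.*

For the Dirichlet Laplacian on a smooth bounded domain and loads in $L^2$, the best regularity valid for all $\varphi$ is thus $H^{3/2}$, whereas the states of (1.1) are in $H^2$.

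**Proof:** Put $\beta=\frac12-\sigma$, so that $\kappa=1-\frac\beta2$.

(a) We use (2.7) with $N=0$. By (2.1), Young's inequality and Lemma 2,

$$(a,J_\lambda a)\le C+|(F,A_\lambda p)|.$$

In the coordinates of the basis $(e_j)$ this gives

$$\sum_j\frac{a_j^2}{1+\lambda\mu_j}\le C+\sum_j\frac{\mu_j|F_jp_j|}{1+\lambda\mu_j}.$$

Multiply by $\lambda^{\beta-1}$ and integrate over $]0,1[$. The integral of $\lambda^{\beta-1}(1+\lambda\mu_j)^{-1}$ lies between two fixed positive multiples of $\mu_j^{-\beta}$. Hence

$$|A^\kappa y|^2=\sum_j\mu_j^{-\beta}a_j^2\le C+C\sum_j\mu_j^{\sigma+1/2}|F_jp_j|\le C+C|A^\sigma F|\,\|p\|.$$

The right side is bounded, by Lemma 2, the boundedness of $u_\varepsilon$ and the closed graph theorem for $B$.

(b) Choose disjoint pairs of eigenvectors $e_k',e_k''$ from the basis, with eigenvalues satisfying $2^k\le\mu_k'\le\mu_k''\le C\mu_k'$. Define

$$F=\sum_k\frac{(\mu_k')^{-\sigma}}k\,e_k',\qquad w=2\sum_k\frac{(\mu_k')^{-1/2}}k\,e_k',\qquad Ay=\sum_k\frac{(\mu_k')^{\beta/2}}k\,e_k''.$$

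Then $F\in D(A^\sigma)$ and $w,y\in W$. For $z=2y+w$, the first and fourth functions in (3.1) vanish by orthogonality. The second and third are

$$2\sum_kk^{-2}(\mu_k')^\beta\ell(t\mu_k')\ge0,\qquad2\sum_kk^{-2}(\mu_k')^\beta\big[\ell(t\mu_k')-\ell(t\mu_k'')\big]\ge0.$$

Adding a suitable multiple of $e_1''$ to $z$ gives $(Ay,z)=0$ and changes (3.1) only by bounded terms. By Lemma 3, with $f=F$ and $B=0$, each $y_\varepsilon$ is a positive multiple of $y$. Finally,

$$|A^{\kappa'}y|^2=\sum_kk^{-2}(\mu_k')^\beta(\mu_k'')^{2\kappa'-2}=\infty\qquad\text{if }\kappa'>\kappa.\qquad∎$$

## 5. Examples

The functions $\varphi$ of Section 3 are nonlocal, and the control plays no part there. Both obstructions also occur for pointwise constraints, tracking costs and $B=I$. In the two examples $U=H$, and $\varphi$ is the indicator function of a convex set $K$.

**Example 1.** This is a scalar obstacle problem with $f=0$ and a nonsymmetric operator with Hölder continuous coefficients. Let $\Omega$ be the unit disc, with polar coordinates $(r,\theta)$. Take $H=L^2(\Omega)$, $W=H_0^1(\Omega)$, $K=\{y\ge0\}$ and

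$$(Ay,w)=\int_\Omega\nabla y\cdot\nabla w+r\,b(\theta)\,(\partial_1y\,\partial_2w-\partial_2y\,\partial_1w)\,dx,$$

where $b(\theta)=\sqrt{2\pi\theta}-\theta$ for $0\le\theta\le2\pi$. The function $b$ is absolutely continuous and periodic, with $b'\ge-1$ and $b'\notin L^2$. Condition (1.2) holds by the weak maximum principle. Let

$$g(y)=\tfrac12|y-1|^2,\qquad h(u)=\tfrac12|u|^2\ \text{ if }-1\le u\le0\text{ a.e.},\quad h(u)=+\infty\ \text{ otherwise}.$$

*Then (1.3) has no solution for any $\varepsilon>0$.*

Indeed, for $y\ge0$ and $u\le0$, the choice $z=0$ gives $G(y,u)\ge|\nabla y|^2$. So the cost in (2.3) is at least

$$\tfrac12|y-1|^2+\varepsilon^{-1}|\nabla y|^2+\tfrac12|u|^2.$$

The unique minimizer of this expression on $W\times H$ is $u=0$, $y_\varepsilon=1-\rho$, where $\Delta\rho=\frac\varepsilon2\rho$ in $\Omega$ and $\rho=1$ on $\partial\Omega$. The function $\rho$ is smooth, radial, positive and increasing in $r$, with

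$$0<\rho'(r)=\frac\varepsilon{2r}\int_0^rs\rho(s)\,ds\le\frac\varepsilon4\rho(r)\qquad(0<r\le1).$$

Thus $y_\varepsilon\ge0$, and integration by parts in $\theta$ gives

$$Ay_\varepsilon=\tfrac\varepsilon2\rho+b'(\theta)\rho'(r)\ge0.$$

Hence $G(y_\varepsilon,0)=|\nabla y_\varepsilon|^2$, and $(y_\varepsilon,0)$ is the unique solution of (2.3). Since $Ay_\varepsilon\notin L^2(\Omega)$, the claim follows from Lemma 1.

**Example 2.** Here $A$ is symmetric, and the state is a string confined to a circular tube. Let $I=\,]-1,2[$ and identify $\mathbf R^2$ with $\mathbf C$. Take $H=L^2(I;\mathbf R^2)$, $W=H_0^1(I;\mathbf R^2)$, $Ay=-y''$ and $K=\{|y(x)|\le1\text{ a.e.}\}$. Condition (1.2) holds because $J_\lambda$ has a nonnegative kernel of mass at most one.

*For each prescribed $\varepsilon>0$ there are $y_d\in L^\infty$ and $f\in\bigcap_{q<\infty}L^q$ such that (1.3), with $g(y)=\frac12|y-y_d|^2$ and $h(u)=\frac1{2\varepsilon}|u|^2$, has no solution.*

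Let $k=n^24^n$ on $[2^{-n},2^{-n}+n^{-4}4^{-n}]$ for $n\ge3$, and $k=0$ elsewhere. Then

$$\textstyle\int k\le\frac12,\qquad xk\notin L^2,\qquad x^2k\in L^q\ \text{ for all }q<\infty.$$

Let $\omega''=-k$, $\omega(0)=0$ and $\omega'(0)=1$, so that $x/2\le\omega\le x$ on $[0,1]$. On $]0,1[$ define

$$s=\frac{k\tan\omega}{2-\sin\omega},\qquad\alpha''=s\cos\omega,\qquad\beta''=2s\cot\omega,$$

and let $s=\alpha''=\beta''=0$ elsewhere. These three functions are integrable and nonnegative, and $s$ is comparable to $xk$. Take $\alpha(0)=\alpha'(0)=0$, $\beta(0)=\pi/2$ and $\beta'(0)=-1$. Since $\beta''-\alpha''=k$, we have $\beta-\alpha=\frac\pi2-\omega$.

Choose $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$, and put

$$y=\chi e^{i\alpha},\qquad z=\chi e^{i\beta},\qquad F=sz-y''.$$

On $]0,1[$ we have $z=(\sin\omega+i\cos\omega)y$, and substitution gives

$$F=(s\sin\omega+\alpha'^2)y,\qquad sz-z''+y''=\rho y+\beta'^2z-\alpha'^2y,$$

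where $\rho=s\sin\omega+\beta''\cos\omega\ge0$. Extend $\rho$ by zero. Outside $]0,1[$ the functions $y''$ and $z''$ are bounded. Hence $F\in L^q$ for all finite $q$, and

$$\xi=\varepsilon^{-1}(sz-z''+y''-\rho y)\in L^\infty.$$

Since $sz\in\partial\varphi(z)$ and $\rho y\in\partial\varphi(y)$, system (2.4) holds with $y_d=y-\xi$.

Put $\bar u=y-z$ and $f=F-\bar u$. By (2.5), the cost of a pair $(w,\bar u+d)$ in (2.3) exceeds that of $(y,\bar u)$ by at least

$$\varepsilon^{-1}\big(\|w-y\|^2-(d,w-y)+\tfrac12|d|^2\big).$$

This form is positive definite because $\mu_1=\pi^2/9>1$. So $(y,\bar u)$ is the unique solution of (2.3). Its multiplier $sz$ is not in $L^2$, and Lemma 1 gives the claim.

**Remark 2.** For the obstacle problem, the same penalty is studied in [8], where constraints on the multiplier are added in the case of pointwise tracking. In the related relaxation methods (see [4] and [9, §3]), existence is secured by imposing an a priori bound such as $|v|\le R$. Theorem 1 shows that (1.3) needs no such bound under (1.4) and (1.5), for any $\varphi$ satisfying (ii). In Theorem 2 and in the two examples, weak lower semicontinuity forces $|v_n|\to\infty$ along every minimizing sequence, so every such bound strictly raises the optimal value.
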